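# Likelihood Uncertainty Sets Suffice for Decisions with Rank Uncertainty under Semi-Random Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study decisions whose payoff depends on an unknown ranking, observed through pairwise comparisons on an arbitrary fixed design. Errors are semi-random: each comparison is marked independently with probability $1/2-\eta$, and an adversary decides which marked comparisons are wrong. We prove that, for every payoff concave in the decision, robust optimization over a mixture-likelihood uncertainty set can match the worst-case guarantee of any data-driven rule. Its shortfall is within a factor $1+\varepsilon$ of that rule's, with confidence $1-\alpha$ and at every true ranking, once the design is repeated $O(\log(2/\alpha)/(\varepsilon\eta))$ times. This factor does not depend on the number of candidates, the design or the payoff, and the order $1/\eta$ is necessary. We then consider tasks specified by pairs of rankings that must be told apart. For these, a mutual-information formula gives the required number of repetitions up to factors depending only on $\eta$. The results are statistical: the mixture depends on the problem, and we claim no polynomial running time.

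Keywords: data-driven optimization, rank aggregation, robust optimization, Bayes factors, semi-random models.

## 1 Introduction

Allocation, selection and location decisions often pay according to a ranking that the decision maker cannot observe. Zeng, Wang and He (2022) model this as

$$\max_{x\in\mathcal G}\ h(\pi(v),x), \tag{1}$$

where the values $v_1,\dots,v_n$ are known but the ranking $\pi$ that assigns them to candidates is not. They collect the rankings whose relaxed likelihood is close to the maximum, and optimize against the worst of them. They also give a radius for which this set covers the true ranking.

Coverage makes the method safe, but it leaves open whether a different method could safely promise much more. There is reason to suspect so. An uncertainty set must cover the entire ranking, whereas a rule built for one payoff can ignore most of it.

We show that the suspicion is correct for a ball with a single radius. We also show that a natural enlargement of that family loses only a bounded factor in data against every competitor. The enlargement lets the likelihood be evaluated on parts of the design, and averages the resulting likelihood ratios under a prior.

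All methods are judged in the semi-random model, where a guarantee must remain true if some wrong comparisons are corrected. The coverage guarantee of Zeng, Wang and He has this property. Section 6 shows that our theorems fail against competitors that may rely on exact independence.

Our contributions are the following.

1. **A complete class.** For any design, concave payoff and data-driven rule, a likelihood-based robust program on $\lceil 2/\eta\rceil$ rounds of data has expected regret no larger than the rule's worst-case regret on one round. This holds at every ranking. A similar result holds for the value guaranteed by the ordinary max–min program (Theorem 1).
2. **Sharpness.** With at most $1/(16\eta)$ rounds, every likelihood set can fail on a problem that a simple rule solves in one round (Theorem 2).
3. **A formula for the data requirement.** For fixed $\eta$, the number of rounds needed to separate prescribed pairs of rankings is, up to constants, an information cost per disagreeing comparison (Theorem 3).

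The key feature is that no factor depends on the size of the problem. For a design of $N$ comparisons, $O(\log N/\eta^2)$ rounds would simply remove the noise.

Section 2 discusses earlier work and Section 3 sets up the model. Section 4 gives the complete class theorem and its sharpness. Section 5 proves the formula, Section 6 gives applications, and Section 7 concludes.

## 2 Related Works

### 2.1 Rank Aggregation

Braverman and Mossel (2008) analyze maximum likelihood for noisy sorting on the complete design. Makarychev, Makarychev and Vijayaraghavan (2013) study semi-random errors on general graphs. Mao, Weed and Rigollet (2018) find the minimax Kendall rate for random designs and note that their proof covers the semi-random model. Pananjady et al. (2020) give lower bounds for fixed graphs, and Chandra and Xie (2025) construct finite-sample confidence sets for ranks. These works concern particular losses or procedures. Our comparison ranges over all designs, concave payoffs and procedures.

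### 2.2 Optimality in Data-Driven Optimization

The closest result in purpose is that of Van Parys, Mohajerin Esfahani and Kuhn (2021). They prove that a relative-entropy ambiguity set is the least conservative way to achieve a prescribed exponential rate of out-of-sample disappointment. Sutter, Van Parys and Kuhn (2024) extend this to other data processes. Both theorems fix the model and let the sample size grow, a limit in which every compared pair is eventually ordered correctly. Our theorem holds for a fixed number of rounds, uniformly in $n$.

Mixture-likelihood confidence sets are classical (Robbins 1970). Larsson, Ruf and Ramdas (2026) characterize testability through distances between convex hulls of data laws. Our formula involves only laws on rankings and subsets of the design. Kurečka et al. (2026) prove that test supermartingales are complete for history-dependent robust models. Their bets may depend on earlier outcomes, whereas our priors are fixed in advance.

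### 2.3 Fractional Covers and Information Cost

Lemmas 1 and 3 belong to a circle of questions raised by Talagrand (2010). The vanishing bilinear form in Lemma 3 is of the kind used by Friedgut (2008). The idea of using squared biased Fourier coefficients as covering weights comes from Chen Li's solution of the fractional version of Talagrand's discrete convexity problem, and from follow-up work by Fang and Wang. We cite these last two from memory. We claim no priority for the two lemmas, and we prove both in full. Our contribution is the three theorems.

The information quantity in Theorem 3 has the form of the internal information cost of communication complexity (Barak et al. 2013). Its proof passes through an inequality resembling the minimax adversary bound (Špalek and Szegedy 2006).

## 3 Problem Formulation

Write $h(\pi,x)$ for $h(\pi(v),x)$. The set $\mathcal G$ is a compact convex subset of a Euclidean space, and $h(\pi,\cdot)$ is continuous and concave. Finite decision sets are included by allowing randomized decisions. Put $h^*(\pi)=\max_x h(\pi,x)$. Logarithms are natural.

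A *design* is a finite list $E$ of pairs of candidates, with repeats allowed. For $e=(i,j)$, let $\theta_e(\pi)=1$ if $\pi$ ranks $i$ above $j$, and $\theta_e(\pi)=-1$ otherwise. In $k$ *rounds* we perform the design $k$ times and observe $y\in\{\pm1\}^{E\times[k]}$. Let $T_e=\sum_{r=1}^k y_{e,r}$.

Fix $\eta\in(0,1/2)$, and put $p=1/2+\eta$ and $q=1/2-\eta$. A law of $y$ is *admissible for $\pi$* if it arises as follows:

- Each comparison is marked independently with probability $q$.
- An adversary who sees the marks chooses, possibly at random, a subset of the marked comparisons.
- Exactly the chosen comparisons disagree with $\theta(\pi)$.

Independent comparisons with unknown accuracies $p_{ij}\ge p$ are admissible.

Given an uncertainty set $U=U(y)$, the robust program is

$$z_U=\max_{x\in\mathcal G}\ \min_{\sigma\in U}\ h(\sigma,x), \tag{2}$$

with solution $x_U$. If $U$ is empty, we return any decision and any value in the range of $h$. Whenever the true ranking $\pi^*$ lies in $U$, we have $h(\pi^*,x_U)\ge z_U$.

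A competing *rule* is any randomized map from one round of data to a decision $\hat x$. Its *regret* is

$$r(\pi)=\sup\ \mathbb E\,[h^*(\pi)-h(\pi,\hat x)],$$

where the supremum is over the laws admissible for $\pi$. The rule may also announce a bounded value $\hat z$. Its *price* is then

$$\rho(\pi)=\sup\ \mathbb E\,(h^*(\pi)-\hat z)_+\ +\ \max_\sigma\ \sup\ \mathbb E\,(\hat z-h(\sigma,\hat x))_+, \tag{3}$$

with the suprema over the laws admissible for $\pi$ and for $\sigma$, respectively. The first term charges for promising too little, and the second for promising too much.

**Example 1.** Up to an additive constant, the relaxed log-likelihood of Zeng, Wang and He is $L(\sigma)=\frac12\sum_e\theta_e(\sigma)T_e$. Their set is $\{\sigma:\max L-L(\sigma)\le D\}$ for a nonrandom radius $D$.

Let the design consist of $n/2$ disjoint pairs, which we call *duels*, and let errors be independent with probability $q$. Suppose $(n/2)q^k\ge1$. With probability at least $1-1/e$, some duel is wrong in all $k$ rounds, so coverage $2/3$ forces $D\ge k$. Reversing one duel changes $L$ by at most $k$. Hence the ball contains both orders of the first duel, whatever the data.

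A decision that depends only on that duel therefore needs $\Omega(\log n)$ rounds under this set. A majority vote needs a bounded number.

## 4 Constructing Uncertainty Sets

Proofs for this section are in the Electronic Companion.

### 4.1 Likelihood Sets

Let $\varphi(t)=pe^{-t}+qe^{t}$. For weights $w\in[0,\infty)^E$, define

$$\Lambda_w(\pi,y)=\prod_{e\in E}\frac{\exp(-w_e\theta_e(\pi)T_e)}{\varphi(w_e)^k}.$$

This is a likelihood ratio. The denominator model says that each comparison agrees with $\pi$ with odds $p/q$. The numerator model multiplies these odds by $e^{-2w_e}$.

Given a prior $\mu_\pi$ on weights for each $\pi$, define the *Bayes factor* and the *likelihood set of level $\alpha$* by

$$B_\pi(y)=\int\Lambda_w(\pi,y)\,d\mu_\pi(w),\qquad U(y)=\{\pi:B_\pi(y)\le1/\alpha\}. \tag{4}$$

If all marked comparisons are wrong, then $\mathbb E\Lambda_w(\pi^*,y)=1$. Correcting an error cannot increase $\Lambda_w(\pi^*,y)$. By Markov's inequality, every admissible law therefore satisfies

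$$\mathbb E B_{\pi^*}\le1,\qquad \mathbb P(\pi^*\in U)\ge1-\alpha. \tag{5}$$

To relate (4) to Example 1, take $w_e=\log(p/q)$ where $\sigma$ and $\pi$ disagree, and $w_e=0$ elsewhere. Then $\Lambda_w=(p/q)^{L(\sigma)-L(\pi)}$. The ball bounds the largest of these ratios. The set (4) bounds an average, and it also admits ratios that use only part of the disagreement.

### 4.2 From a Rule to a Bayes Factor

Let $\mathbb P_\lambda$, for $\lambda\in(0,\infty)^E$, be the law of a random set $R\subseteq E$ that contains each $e$ independently with odds $\lambda_e q/p$. Thus $\mathbb P_{\mathbf 1}$ is the law of the marks. Write $\lambda^S=\prod_{e\in S}\lambda_e$.

**Lemma 1.** *For every increasing function $f:2^E\to[0,\infty)$, there is a random set $S\subseteq E$, whose law does not depend on $\lambda$, such that*

$$\mathbb E_\lambda f\le(\mathbb E_{\mathbf 1}f)\ \mathbb E\,\lambda^S\qquad\text{for all }\lambda\in(0,\infty)^E.$$

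We use this lemma to run a one-round rule on synthetic data. Fix $\beta>0$. Given $k$ rounds $y$, draw independent signs $\tilde y_e$, where $\tilde y_e=1$ with odds $e^{\beta T_e}$. This step refers to no ranking. Yet for every $\pi$, the set on which $\tilde y$ disagrees with $\theta(\pi)$ has law $\mathbb P_{\lambda(\pi,y)}$, where

$$\lambda_e(\pi,y)=(p/q)\exp(-\beta\theta_e(\pi)T_e).$$

**Lemma 2.** *Let a one-round rule output an action, let $\ell(\pi,\cdot)$ be a bounded nonnegative loss, and let $r_\ell(\pi)$ be the rule's largest expected loss under laws admissible for $\pi$. There are random sets $S_\pi$ such that $M_\pi(y)=\mathbb E\,\lambda(\pi,y)^{S_\pi}$ has the following properties.*

*(a) The action $a$ obtained by running the rule on $\tilde y$ satisfies $\mathbb E[\ell(\pi,a)\mid y]\le r_\ell(\pi)M_\pi(y)$ for all $\pi$ and $y$.*

*(b) Let $j\ge1$ be an integer, $\beta=\log(p/q)/(2j)$ and $k\ge2j/\eta$. Then there are priors for which $M_\pi(y)^j\le B_\pi(y)$ for all $\pi$ and $y$.*

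Part (a) says that a single randomized action is good for all rankings with small $M_\pi(y)$ at once. This is what a robust program requires.

### 4.3 Statistical Properties

**Theorem 1.** *Fix any design, any payoff as in Section 3, and any one-round rule.*

*(a) Suppose the rule has regret $r$, and let $k\ge2/\eta$. There are priors for which the robust system*

$$h(\sigma,x)\ge h^*(\sigma)-r(\sigma)B_\sigma(y)\qquad\text{for all }\sigma \tag{6}$$

*has a solution $x\in\mathcal G$ for every $y$. Any choice of solution has expected regret at most $r(\pi^*)$, for every $\pi^*$ and every admissible law on $k$ rounds.*

*(b) Suppose the rule has price $\rho$. Let $\alpha,\varepsilon\in(0,1)$, $j=\lceil\log(2/\alpha)/\log(1+\varepsilon)\rceil$ and $k\ge2j/\eta$. There is a likelihood set $U$ of level $\alpha$ such that, for every $\pi^*$ and every admissible law on $k$ rounds,*

$$h(\pi^*,x_U)\ \ge\ z_U\ \ge\ h^*(\pi^*)-(1+\varepsilon)\rho(\pi^*) \tag{7}$$

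*with probability at least $1-\alpha$.*

**Remark.** The priors depend on the design, the payoff and the rule, but not on $\pi^*$ or the data. For $p=0.8,\ 0.7,\ 0.6$, part (a) uses $7,\ 10,\ 20$ rounds, respectively, however many candidates there are.

Any rule trivially defines some uncertainty set, namely the rankings for which its output is good. The content of Theorem 1 is that the set can be given the form (4). The next result shows that this form is a real restriction, and that its cost has order exactly $1/\eta$ for fixed $\alpha$ and $\varepsilon$.

**Theorem 2.** *Let $\eta\le1/16$ and $\alpha,\delta\in(0,1)$. There are a design and a payoff, linear in $x$ with values in $[0,1]$ and $h^*\equiv1$, with the following properties.*

*(a) Some one-round rule has price at most $\delta$ at every ranking.*

*(b) For every $k\le1/(16\eta)$ and every likelihood set $U$ of level $\alpha$ on $k$ rounds, there is a ranking $\pi^*$ at which $\mathbb E z_U\le\alpha+\delta$. This holds even when errors are independent with probability $q$.*

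## 5 An Information Formula for the Number of Rounds

We now determine how much data a task needs. Let $H$ be a nonempty set of ordered pairs of rankings, called *conflicts*. An uncertainty set, meaning any deterministic map from data to sets of rankings, *resolves* $H$ if it never contains both members of a conflict.

Let $k^*(H)$ be the least number of rounds for which some uncertainty set resolves $H$ and has coverage at least $2/3$ under all rankings and admissible laws. Two decision tasks have exactly this form.

- **Evaluating a decision $x$.** A confidence interval of length $\varepsilon$ for its payoff exists exactly when the conflicts $|h(\pi,x)-h(\sigma,x)|>\varepsilon$ can be resolved.
- **Choosing a scalar decision.** The $\varepsilon$-optimal decisions for each ranking form an interval, and finitely many pairwise intersecting intervals share a point. Finding an $\varepsilon$-optimal decision is therefore the same as resolving the pairs whose intervals are disjoint.

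Let $F(\pi,\sigma)=\{e\in E:\theta_e(\pi)\ne\theta_e(\sigma)\}$. For a random conflict $(\pi,\sigma)$, a *witness* is a jointly distributed random set $S\subseteq F(\pi,\sigma)$. Define

$$\kappa(H)=\sup_{\nu}\ \inf_{S}\ \frac{1+I(S;\sigma\mid\pi)+I(S;\pi\mid\sigma)}{\mathbb E|S|}. \tag{8}$$

Here $\nu$ ranges over laws on $H$, $S$ ranges over witnesses, $I$ is mutual information, and $1/0=\infty$. A good witness contains many disagreements while telling each ranking little about the other. Neither the data nor the noise level appears in (8).

**Theorem 3.** *For every design and every $H$,*

$$\frac{\kappa(H)}{2\log(p/q)}\ \le\ k^*(H)\ \le\ \left\lceil\frac{\kappa(H)\log3}{\eta^2}\right\rceil.$$

*More generally, if $\alpha\le1/3$ and $k\ge\kappa(H)\log(1/\alpha)/\eta^2$, then a likelihood set of level $\alpha$ resolves $H$.*

For fixed $\eta$, a lower bound of the correct order can thus always be proved by exhibiting one law $\nu$ on conflicts.

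For a function $f$ on subsets of a finite set, define its Fourier coefficients by

$$\hat f(S)=\mathbb E_{\mathbf 1}\Big[f(R)\prod_{e\in S}\frac{\mathbf 1\{e\in R\}-q}{\sqrt{pq}}\Big]. \tag{9}$$

The products in (9) form an orthonormal basis, so $\sum_S\hat f(S)^2=\mathbb E_{\mathbf 1}f^2$. In a single coordinate, $\mathbf 1\{e\notin R\}$ has coefficients $p$ and $-\sqrt{pq}$.

**Lemma 3.** *Let $f,g$ be the indicators of families $\mathcal A,\mathcal A'$. If no $R\in\mathcal A$ and $R'\in\mathcal A'$ satisfy $F\subseteq R\cup R'$, then*

$$\sum_{S\subseteq F}(-p/q)^{|S|}\hat f(S)\hat g(S)=0.$$

*Proof.* By bilinearity, we may assume that $\mathcal A=\{R\}$ and $\mathcal A'=\{R'\}$. The sum then factors over coordinates. Some $e\in F$ lies outside $R\cup R'$, and its factor is $p^2-(p/q)pq=0$. $\square$

*Proof of Theorem 3.* Write $\kappa=\kappa(H)$, and let $\mathrm{KL}$ denote relative entropy. Suppose $S$ has law $m_{\pi\sigma}$ given $(\pi,\sigma)$. We use the standard identity

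$$I(S;\sigma\mid\pi)=\inf_{(b_\pi)}\ \mathbb E\,\mathrm{KL}(m_{\pi\sigma}\,\|\,b_\pi), \tag{10}$$

where each $b_\pi$ is a law on sets. The infimum is unchanged if these laws must have full support.

*Lower bound.* Suppose $U$ resolves $H$ in $k$ rounds with coverage $2/3$. Let $\mathcal A_\pi$ consist of the sets $R\subseteq E\times[k]$ such that $\pi\in U(y)$ whenever all errors of $y$ relative to $\pi$ lie in $R$. If the marked set is outside $\mathcal A_\pi$, the adversary can make coverage fail. Hence $a_\pi:=\mathbb P_{\mathbf 1}(\mathcal A_\pi)\ge2/3$.

Let $f_\pi$ be the indicator of $\mathcal A_\pi$, and put $b_\pi(S)=2\hat f_\pi(S)^2/a_\pi^2$ for $S\ne\emptyset$. These numbers sum to $2(1-a_\pi)/a_\pi\le1$. Assign the remaining mass to $\emptyset$.

Fix a conflict $(\pi,\sigma)$ and let $F=F(\pi,\sigma)\times[k]$. Suppose $R\in\mathcal A_\pi$ and $R'\in\mathcal A_\sigma$ cover $F$. The data with error set $R\cap F$ relative to $\pi$ have error set $F\setminus R\subseteq R'$ relative to $\sigma$. For these data $U$ contains both rankings, a contradiction.

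Lemma 3 therefore applies. Its term $S=\emptyset$ equals $a_\pi a_\sigma$, so

$$\sum_{\emptyset\ne S\subseteq F}(p/q)^{|S|}\sqrt{b_\pi(S)b_\sigma(S)}\ \ge\ 2.$$

Draw $\tilde S$ from the law $m_{\pi\sigma}$ proportional to these summands. Then

$$\mathrm{KL}(m_{\pi\sigma}\|b_\pi)+\mathrm{KL}(m_{\pi\sigma}\|b_\sigma)\le2\log(p/q)\,\mathbb E|\tilde S|-2\log2.$$

Let $S$ be the projection of $\tilde S$ onto $E$. It is a witness, and $|\tilde S|\le k|S|$. Average over any $\nu$, and use (10), data processing and $2\log2>1$. This gives

$$1+I(S;\sigma\mid\pi)+I(S;\pi\mid\sigma)\le2k\log(p/q)\,\mathbb E|S|.$$

Thus $\kappa\le2k\log(p/q)$.

*Upper bound.* Assume $\kappa<\infty$. Consider laws $m_{\pi\sigma}$ on subsets of $F(\pi,\sigma)$, and full-support laws $b'_\pi,b''_\pi$ on subsets of $E$. Put

$$K_{\pi\sigma}=\mathrm{KL}(m_{\pi\sigma}\|b'_\pi)+\mathrm{KL}(m_{\pi\sigma}\|b''_\sigma),\qquad s_{\pi\sigma}=\mathbb E_{m_{\pi\sigma}}|S|.$$

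The function $\mathbb E_\nu[1+K_{\pi\sigma}-\kappa s_{\pi\sigma}]$ is linear in $\nu$, which ranges over a compact simplex. It is continuous and jointly convex in $(m,b',b'')$. By (8) and (10), its infimum is at most zero for each $\nu$. Sion's minimax theorem gives a single choice of $(m,b',b'')$ with

$$0.9+K_{\pi\sigma}\le\kappa s_{\pi\sigma}\qquad\text{for every conflict.} \tag{11}$$

Let $t=\frac12\log(p/q)$, so that $\varphi(t)=\sqrt{1-4\eta^2}\le e^{-2\eta^2}$. Let $\mu_\pi$ be the law of $t\mathbf 1_S$, with $S$ drawn from $(b'_\pi+b''_\pi)/2$. For a conflict $(\pi,\sigma)$, Jensen's inequality gives

$$\log B_\pi\ge-t\,\mathbb E_{m_{\pi\sigma}}\sum_{e\in S}\theta_e(\pi)T_e+2\eta^2k\,s_{\pi\sigma}-\mathrm{KL}(m_{\pi\sigma}\|b'_\pi)-\log2.$$

The same bound holds for $\sigma$, with $b''_\sigma$. When the two are added, the data terms cancel, because $\theta_e(\sigma)=-\theta_e(\pi)$ on $S$.

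Put $c=4\log(1/\alpha)>1$. Since $4\eta^2k\ge c\kappa$, inequality (11) yields

$$\log B_\pi+\log B_\sigma\ge c\kappa s_{\pi\sigma}-K_{\pi\sigma}-2\log2\ge0.9c-2\log2>2\log(1/\alpha).$$

The last step uses $\alpha\le1/3$. So at least one of the two rankings is excluded, whatever the data. Coverage follows from (5). $\square$

## 6 Applications

**Indirect comparison of two suppliers.** Suppliers $a$ and $b$ are connected by $m$ internally disjoint chains, each of $d\ge2$ comparisons. We want to confirm that $a$ is better when every chain truly descends from $a$ to $b$. The conflicts pair such a ranking $\pi$ with any $\sigma$ that puts $b$ above $a$. We claim that

$$\kappa=\log d+1/m.$$

For the upper bound, let $S$ contain the first reversed link of each chain. It has size $m$, is determined by $\sigma$, and has entropy at most $m\log d$.

For the lower bound, fix $\pi$ and choose one uniform link independently in each chain. A ranking $\sigma$ that reverses exactly these links is obtained by placing all the segments ending at $b$ above all those starting at $a$. Each element of a witness reveals one of the independent choices. Hence $I(S;\sigma\mid\pi)\ge\mathbb E|S|\log d$, while $\mathbb E|S|\le m$.

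For fixed $\eta$, the task needs $\Theta(\log d)$ rounds, however many chains are available.

**Experts who report short rankings.** Breaking an expert's ranking into pairs produces dependent errors, which need not be admissible. Our construction extends any rule's guarantee to such data.

**Proposition 1.** *Suppose the comparisons in $k$ rounds split into independent groups of size at most $g$. Each comparison is wrong with probability at most $q$, with arbitrary dependence inside a group. In the setting of Theorem 1(b), if $k\ge2jg/\eta$, there is an uncertainty set for which (7) holds with probability at least $1-\alpha$.*

The proof is in the Electronic Companion.

**Rules that rely on exact independence.** Take $m$ blocks of $d$ duels each. We must decide whether $\prod_e\theta_e$ equals $1$ in every block or $-1$ in every block. Reversing one uniform duel per block gives $\kappa\ge\log d$, as above.

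With independent errors, however, the product of the outcomes in a block has a mean of the correct sign and of magnitude at least $(2\eta)^d$. One round then gives arbitrarily small error for large $m$. So the lower bound of Theorem 3 fails if guarantees are required only under independence. Theorem 1 cannot extend to such rules either, since part (a) would then resolve these conflicts in $\lceil2/\eta\rceil$ rounds for every $d$.

## 7 Conclusion

Under semi-random errors and for concave payoffs, likelihood-based robust optimization matches every data-driven rule at a cost in data that does not grow with the problem. For fixed confidence and tolerance, the worst-case cost has order $1/\eta$. For tasks given by pairwise conflicts, formula (8) identifies the number of rounds up to factors depending on $\eta$.

Two questions remain open. Our priors may have exponential support, and it would be useful to know when they can be made compact. The two bounds in Theorem 3 also differ by a factor of order $1/\eta$ when $\eta$ is small.

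## References

Barak, B., M. Braverman, X. Chen, and A. Rao (2013). How to compress interactive communication. *SIAM Journal on Computing 42*(3).

Braverman, M. and E. Mossel (2008). Noisy sorting without resampling. In *SODA*.

Chandra, O. and M. Xie (2025). Finite-sample valid rank confidence sets for a broad class of statistical and machine learning models. arXiv:2512.00316.

Friedgut, E. (2008). On the measure of intersecting families, uniqueness and stability. *Combinatorica 28*(5).

Kurečka, M., R. Andriushchenko, M. Češka, N. Paoletti, and P. Novotný (2026). Anytime-valid monitoring of robust stochastic models. arXiv:2610.26193.

Larsson, M., J. Ruf, and A. Ramdas (2026). A complete characterization of testable hypotheses. arXiv:2601.05217.

Li, C. On $p$-spread measures. Preprint.

Makarychev, K., Y. Makarychev, and A. Vijayaraghavan (2013). Sorting noisy data with partial information. In *ITCS*.

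Mao, C., J. Weed, and P. Rigollet (2018). Minimax rates and efficient algorithms for noisy sorting. In *ALT*.

Pananjady, A., C. Mao, V. Muthukumar, M. J. Wainwright, and T. A. Courtade (2020). Worst-case versus average-case design for estimation from partial pairwise comparisons. *Annals of Statistics 48*(2).

Robbins, H. (1970). Statistical methods related to the law of the iterated logarithm. *Annals of Mathematical Statistics 41*(5).

Špalek, R. and M. Szegedy (2006). All quantum adversary methods are equivalent. *Theory of Computing 2*.

Sutter, T., B. P. G. Van Parys, and D. Kuhn (2024). A Pareto dominance principle for data-driven optimization. *Operations Research 72*(5).

Talagrand, M. (2010). Are many small sets explicitly small? In *STOC*.

Van Parys, B. P. G., P. Mohajerin Esfahani, and D. Kuhn (2021). From data to decisions: Distributionally robust optimization is optimal. *Management Science 67*(6).

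Zeng, J., S. Wang, and Q.-C. He (2022). Decision analytics with rank uncertainty. Working paper.

## A Electronic Companion

### A.1 Proofs

**Lemma 1**

*Proof.* First let $f$ be the indicator of an increasing family $\mathcal B$. With the coefficients (9), define

$$\langle f,g\rangle_\lambda=\sum_S\lambda^S\hat f(S)\hat g(S).$$

This is a tensor product of inner products, one for each coordinate.

In coordinate $e$, let $u_{e,0}$ be the normalization of $\mathbf 1\{e\notin R\}$, and complete it to an orthonormal basis with $u_{e,1}$. The constant function $1$ has norm one, and

$$\langle1,u_{e,0}\rangle_\lambda^2=\frac{p^2}{p^2+\lambda_epq}=\mathbb P_\lambda(e\notin R).$$

Hence the orthonormal basis $u_A=\bigotimes_e u_{e,\mathbf 1\{e\in A\}}$ satisfies $\langle1,u_A\rangle_\lambda^2=\mathbb P_\lambda(R=A)$.

The indicator of a single set $A$ lies in the span of $\{u_{A'}:A'\subseteq A\}$. The complement of $\mathcal B$ is closed under taking subsets, so $1-f$ lies in the span of $\{u_A:A\notin\mathcal B\}$. Thus $\langle f,u_A\rangle_\lambda=\langle1,u_A\rangle_\lambda$ for all $A\in\mathcal B$. Bessel's inequality gives

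$$\mathbb P_\lambda(\mathcal B)=\sum_{A\in\mathcal B}\langle f,u_A\rangle_\lambda^2\le\sum_S\hat f(S)^2\lambda^S.$$

The coefficients on the right are nonnegative, do not depend on $\lambda$, and sum to $\mathbb E_{\mathbf 1}f$.

A general increasing $f\ge0$ is a nonnegative combination of such indicators. Add the corresponding inequalities and normalize the coefficients to obtain the law of $S$. If $f=0$, any law works. $\square$

**Lemma 2**

*Proof.* (a) Let $f_\pi(R)$ be the largest expected loss of the rule over one-round data whose errors relative to $\pi$ lie in $R$. This function is increasing. The adversary may choose the maximizing errors, so $\mathbb E_{\mathbf 1}f_\pi\le r_\ell(\pi)$. Taking $S_\pi$ from Lemma 1, we obtain

$$\mathbb E[\ell(\pi,a)\mid y]\le\mathbb E_{\lambda(\pi,y)}f_\pi\le r_\ell(\pi)M_\pi(y).$$

(b) Let $\gamma=2\eta$ and $Z=\varphi(j\beta)=\sqrt{1-\gamma^2}$. Comparing power series gives

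$$\log\frac1Z=\frac12\sum_{i\ge0}\frac{\gamma^{2i+2}}{i+1}\ge\frac\gamma2\sum_{i\ge0}\frac{\gamma^{2i+1}}{2i+1}=\frac\eta2\log\frac pq.$$

The function $\log\varphi$ is convex and vanishes at zero. Since $k\ge2j/\eta$, it follows that

$$\varphi(i\beta)^k\le Z^{ik/j}\le(q/p)^i\qquad(0\le i\le j). \tag{12}$$

Draw $j$ independent copies of $S_\pi$, and let $n_e$ count those containing $e$. Let $\mu_\pi$ be the law of $w=(\beta n_e)_e$. By (12),

$$M_\pi(y)^j=\mathbb E\prod_e(p/q)^{n_e}e^{-\beta n_e\theta_e(\pi)T_e}\le\mathbb E\,\Lambda_w(\pi,y)=B_\pi(y).\qquad\square$$

**Theorem 1**

*Proof.* (a) Apply Lemma 2 with $j=1$ and loss $h^*(\pi)-h(\pi,\hat x)$. Let $\bar x$ be the conditional mean, given $y$, of the decision made on $\tilde y$. By concavity, $\bar x$ satisfies (6). Any solution of (6) has regret at most $r(\pi^*)B_{\pi^*}(y)$. By (5), its expectation is at most $r(\pi^*)$.

(b) Apply Lemma 2, with the same $\beta$, to the losses

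$$\ell_1=(h^*(\pi)-\hat z)_+,\qquad \ell_2=(\hat z-h(\pi,\hat x))_+.$$

Call the resulting statistics $M^{(1)}_\pi$ and $M^{(2)}_\pi$, and define $U$ from the average of the two priors. For $\sigma\in U$ and $i=1,2$,

$$M^{(i)}_\sigma\le(2B_\sigma)^{1/j}\le(2/\alpha)^{1/j}\le1+\varepsilon. \tag{13}$$

Let $(\bar x,\bar z)$ be the conditional mean of the rule's output on $\tilde y$. Concavity and Lemma 2(a) give

$$h(\sigma,\bar x)\ge\bar z-(1+\varepsilon)r_{\ell_2}(\sigma)\qquad\text{for all }\sigma\in U.$$

If $\pi^*\in U$, Lemma 2(a) also gives $\bar z\ge h^*(\pi^*)-(1+\varepsilon)r_{\ell_1}(\pi^*)$. Combining the two bounds,

$$z_U\ge\min_{\sigma\in U}h(\sigma,\bar x)\ge h^*(\pi^*)-(1+\varepsilon)\rho(\pi^*).$$

On the same event, $h(\pi^*,x_U)\ge z_U$. By (5), this event has probability at least $1-\alpha$. $\square$

**Theorem 2**

*Proof.* Put $\gamma=2\eta$, so that $k\gamma\le1/8$. Choose an integer $t$ with $\exp(-2t(3\gamma/16)^2)\le\delta/2$.

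The design consists of $N$ duels, with $N$ chosen below. A *shortlist* $s\in\{\pm1\}^N$ picks one candidate from each duel. It is correct on $e$ if $s_e=\theta_e(\pi)$.

Sort the duels by the ranks of their true winners, and group the first $2t$ into $t$ consecutive pairs. The shortlist *succeeds* if it is correct on both duels in at least $(1+\gamma)t/4$ of these pairs. A decision is a law on shortlists, and $h$ is its probability of success. Clearly $h^*\equiv1$.

For (a), shortlist the observed winners and announce $\hat z=1$. Each pair is free of marks independently, with probability $p^2\ge1/4+\gamma/2$. By Hoeffding's inequality, the failure probability is at most $\delta/2$ under every admissible law. The price is therefore at most $\delta/2$.

For (b), we construct an auxiliary error law under which likelihood sets remain valid but no method succeeds.

*Step 1: paired errors.* Record the $k$ comparisons of a duel as a pattern $u\in\{\pm1\}^k$, where $+$ means correct. Let $\omega$ be its law under independent errors, and put $\omega_0(u)=(\omega(u)+\omega(-u))/2$.

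Define a law $\omega_2$ on pairs of patterns $(u,u')$ as follows. Independently in each round, the signs are $(+,-)$, $(-,+)$ or $(+,+)$, with probabilities $q$, $q$ and $\gamma$. Both marginals equal $\omega$.

Draw $\pi^*$ by ordering the duels uniformly, choosing independent uniform winners, and placing each winner just above its opponent. Consider two joint laws of ranking and data:

- Under $P$, all patterns are independent with law $\omega$.
- Under $Q$, each of the $t$ distinguished pairs has law $\omega_2$, every other duel has law $\omega$, and these components are independent.

Within a distinguished pair and a round, the two error indicators have negative covariance. Each factor of $\Lambda_w$ is a nondecreasing affine function of one error indicator. Hence $\mathbb E_Q[\Lambda_w(\pi^*,y)\mid\pi^*]\le1$ for all $w\ge0$, and

$$Q(\pi^*\notin U)\le\alpha. \tag{14}$$

*Step 2: one pair.* For an odd function $g:\{\pm1\}^k\to[-1,1]$, define a probability law on $\{\pm1\}^2$ by

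$$\psi_g(c,c')=\tfrac14\,\mathbb E_{\omega_2}\big[(1+cg(u))(1+c'g(u'))\big].$$

We claim that

$$\psi_g(1,1)\le\tfrac14+\tfrac{\gamma}{16}. \tag{15}$$

Let $V=\mathbb E_\omega g^2=\mathbb E_{\omega_0}g^2$ and $\xi=\omega/\omega_0-1$. We have

$$\mathbb E_{\omega_0}\sqrt{1-\xi^2}=\sum_u\sqrt{\omega(u)\omega(-u)}=(1-\gamma^2)^{k/2}.$$

Jensen's inequality then gives $\mathbb E_{\omega_0}\xi^2\le1-(1-\gamma^2)^k\le k\gamma^2$. Since $g$ is odd,

$$\mathbb E_\omega g=\mathbb E_{\omega_0}[g\xi]\le\gamma\sqrt{kV}.$$

Next, $g(u)+g(u')=0$ unless $u'\ne-u$. Given either pattern, that event has probability at most $k\gamma/p\le1/4$. Therefore

$$\mathbb E_{\omega_2}[g(u)g(u')]=-V+\tfrac12\mathbb E_{\omega_2}(g(u)+g(u'))^2\le-V/2.$$

Together these bounds give

$$4\psi_g(1,1)\le1+2\gamma\sqrt{kV}-V/2\le1+2k\gamma^2\le1+\gamma/4,$$

which is (15).

*Step 3: the distinguished pairs are hidden.* Under $P$, the observed vectors $y_e\in\{\pm1\}^k$ are independent with law $\omega_0$. Fix data $y$ and a shortlist $s$, and put $u_e=s_ey_e$. Let $c\in\{\pm1\}^{2t}$ record whether $s$ is correct on each distinguished duel. Summing over the positions of those duels gives

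$$\frac{Q(y,c)}{P(y)}=\operatorname*{avg}_{e_1,\dots,e_{2t}\text{ distinct}}\ \prod_{i=1}^t\frac{\omega_2(c_{2i-1}u_{e_{2i-1}},\,c_{2i}u_{e_{2i}})}{4\,\omega_0(u_{e_{2i-1}})\,\omega_0(u_{e_{2i}})}.$$

The empirical law of the $u_e$ can be written as $\hat\omega_0(u)(1+g(u))$, where $g$ is odd and $|g|\le1$. Here $\hat\omega_0$ is the symmetrized empirical law of the $y_e$, which does not depend on $s$.

The product above is bounded in terms of $k,t,\eta$. Replace distinct indices by independent ones, and then replace $\hat\omega_0$ by $\omega_0$. For a constant $C=C(k,t,\eta)$, this gives

$$\Big|\frac{Q(y,c)}{P(y)}-\prod_{i=1}^t\psi_g(c_{2i-1},c_{2i})\Big|\le C\Big(\frac1N+\|\hat\omega_0-\omega_0\|_\infty\Big). \tag{16}$$

The right side does not depend on $s$, and its $P$-expectation tends to zero as $N\to\infty$.

Summing (16) over all $c$ shows that the laws of $y$ under $P$ and $Q$ are within $o(1)$ in total variation. Now sum instead over the successful $c$. By (15) and Hoeffding's inequality, any randomized, data-dependent shortlist succeeds under $Q$ with probability at most $\delta/2+o(1)$. Both error terms are uniform over procedures.

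Since $z_U\le h(\pi^*,x_U)+\mathbf 1\{\pi^*\notin U\}$, inequality (14) yields

$$\mathbb E_Pz_U\le\mathbb E_Qz_U+o(1)\le\alpha+\delta/2+o(1).$$

Choose $N$ so that the last error term is at most $\delta/2$ for each of the finitely many $k\le1/(16\eta)$. The left side is an average over $\pi^*$, so some ranking satisfies (b). $\square$

**Proposition 1**

*Proof.* Construct $M^{(1)}_\pi$ and $M^{(2)}_\pi$ as in Theorem 1(b), but with $\beta=\log(p/q)/(2jg)$. Then (12) holds with $jg$ in place of $j$.

For integers $0\le n_e\le j$, independence between groups and Hölder's inequality within each group give

$$\mathbb E\exp\Big(-\beta\sum_en_e\theta_e(\pi^*)T_e\Big)\le\prod_e\varphi(g\beta n_e)^{k/g}\le\prod_e(q/p)^{n_e}.$$

Expanding the $j$th power as in Lemma 2 shows that $\mathbb E(M^{(i)}_{\pi^*})^j\le1$ for $i=1,2$. By Markov's inequality, the set

$$U=\{\sigma:\max_iM^{(i)}_\sigma\le1+\varepsilon\}$$

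misses $\pi^*$ with probability at most $2(1+\varepsilon)^{-j}\le\alpha$. The derivation of (7) used only $\pi^*\in U$ and the bound $M^{(i)}_\sigma\le1+\varepsilon$ on $U$, so it applies to this set. $\square$
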